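# Square Loss Attains the Optimal Margin in Overparametrized Neural Network Classifiers, While Cross-Entropy Can Miss It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-entropy is known as the loss that maximizes margins, yet networks trained with square loss are often measured to be more robust. We prove that, in the neural tangent kernel (NTK) regime, it is square loss that maximizes the margin in the input space. Consider classes of arbitrary shape with $C^{1,1}$ boundaries, separated by a narrow gap of width $2\gamma$. Across the gap, a wide ReLU network trained with square loss follows a universal odd profile. Its decision boundary therefore bisects the gap, and its margin is $(1-o(1))\gamma$, which no classifier can improve. For data on a $D$-dimensional manifold, $O(\gamma^{-D}\log(1/\gamma))$ samples suffice, and perturbations may leave the manifold. In contrast, for every input dimension $d\ge6$ there are distributions satisfying the same assumptions on which cross-entropy has margin $O(\gamma^{(d+5)/10})$. This failure occurs simultaneously for every convex decreasing loss and every weight decay.

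## 1 Introduction

The robustness of a classifier is governed by the distance from its decision boundary to the data. Experiments suggest that the training loss affects this distance. Nar and Sastry (2019) observed wider margins under square loss than under cross-entropy. Hu et al. (2022) observed the same on synthetic data, along with higher adversarial accuracy on images.

Hu et al. also began a theory of this effect. Assuming that the trained function has bounded norm, they showed that an overparametrized network trained with square loss has a margin bounded below by some positive constant. Such a bound does not say how the margin compares with the best possible one. Nor does it distinguish the two losses, since a norm bound gives cross-entropy a positive margin too (Remark 3). We settle both questions for classes with regular boundaries and a narrow gap. Three observations guide the analysis.

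**Two notions of margin.** Cross-entropy maximizes the margin in the feature space of the NTK. Robustness concerns the margin in the input space, and the two can be far apart.

**Equality constraints localize.** Square loss pins the function to $+1$ on one side of a gap and to $-1$ on the other. This shields the gap from the rest of the data and leaves a symmetric local problem.

**Inequality constraints do not.** A decreasing loss never penalizes a large correct output. A steep transition forced in one place can then produce large values far away, and these push the decision boundary against the data.

Our contributions are as follows.

- <u>Decision boundary</u>: We determine the square loss classifier near the data, uniformly and from a finite sample. It is an explicit function of the distances to the two classes (Theorem 1).
- <u>Optimal robustness</u>: Near the data and outside a thin layer around the bisector, it predicts the nearest class. It thus attains the optimal margin, including the constant, without adversarial training (Theorem 2).
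- <u>Separation from cross-entropy</u>: On some distributions covered by Theorem 2, every convex decreasing loss has margin $\gamma^{\Omega(d)}$, however the weight decay is tuned (Theorem 3 and Corollary 4).

Optimal robustness from ordinary training is known for linear models (Faghri et al., 2021) and for a small ReLU network on two points (Smorodinsky et al., 2026). Min and Vidal (2024) studied clustered data with a modified activation. For classes of general shape, guarantees exist for local rules such as nearest neighbors (Khoury and Hadfield-Menell, 2018; Bhattacharjee and Chaudhuri, 2020). An NTK predictor solves a global linear system and obeys no maximum principle, so those arguments do not apply. Other work on square loss concerns misclassification rates (Tepakbong et al., 2025) and adversarial risk in noisy regression (Hou et al., 2026).

On the negative side, Nar and Sastry (2019) bounded the margin of linear classifiers trained with cross-entropy. Vardi et al. (2022) and Frei et al. (2023) proved that max-margin ReLU networks are not robust on nearly orthogonal data. Puli et al. (2023) argued that equalizing the margins of training points prevents shortcut learning, which is close in spirit to our second observation. In some high-dimensional linear models the two losses yield the same classifier (Muthukumar et al., 2021). We know of no earlier result in which changing only the loss takes a network from optimal robustness to a vanishing fraction of it.

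Section 2 fixes the setting, Section 3 states the results, Section 4 treats several classes, and Section 5 concludes. All proofs are in the Appendix.

## 2 Preliminaries

**Notation.** We write $|\cdot|$ and $\operatorname{dist}$ for the Euclidean norm and distance. On a manifold $M$, $d_M$ is the geodesic distance, $B(x,r)$ is an open geodesic ball, and $\Delta$ is the Laplacian. Densities and integrals refer to Riemannian volume. The ball of radius $R$ about the origin of $\mathbb R^D$ is $B_R$. Constants $c,C>0$ may change from line to line.

**Classification problem settings.** The classes $\Omega_1,\Omega_2$ are disjoint nonempty compact subsets of a $D$-dimensional manifold $M\subset\mathbb S^{d-1}$, where $D\ge2$. The label $y(x)$ is $+1$ on $\Omega_1$ and $-1$ on $\Omega_2$. Put
$$\Omega=\Omega_1\cup\Omega_2,\qquad \gamma^*=\tfrac12\operatorname{dist}(\Omega_1,\Omega_2),\qquad s=\tfrac{D+1}2 .$$
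The *margin* of a continuous $f:\mathbb R^d\to\mathbb R$ is
$$\operatorname{mar}(f)=\inf\{|z-x|:\ x\in\Omega,\ z\in\mathbb R^d,\ y(x)f(z)\le0\}.$$
The midpoint of a closest pair shows that $\operatorname{mar}(f)\le\gamma^*$ for every $f$. An *adversarial example of size $a$* is a pair $x\in\Omega$, $z\in\mathbb R^d$ with $|z-x|\le a$ and $y(x)f(z)<0$.

**Assumption 1.** One of the following holds.

- (F) *Full-dimensional data.* $M=\mathbb S^{d-1}$ and $\Omega\subset\{x_d\ge1/2\}$. Set $p=5$.
- (L) *Low-dimensional data.* $M$ is a smooth, compact, connected submanifold without boundary and without antipodal pairs. Set $p=D+5$.

Appending a constant input coordinate and normalizing, which gives the network a bias, turns bounded data into case (F) and data on a closed manifold into case (L). Some restriction is necessary, because the odd part of a bias-free shallow ReLU network is linear.

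Fix $\iota\in(0,1/10]$ with $5\iota$ below the injectivity radius of $M$.

**Assumption 2 (rolling balls).** There is $\tau\in(0,\iota]$ such that every point $x$ on the boundary of a class $\Omega_i$ in $M$ has a unit tangent vector $\mathsf n$ with
$$B(\exp_x(\tau\mathsf n),\tau)\subset\Omega_i,\qquad B(\exp_x(-\tau\mathsf n),\tau)\cap\Omega_i=\emptyset .$$

**Assumption 3.** The inputs $x_1,\dots,x_n$ are i.i.d. from a distribution on $\Omega$ with density at least $q>0$, and $y_i=y(x_i)$.

**Neural network setup.** As in Hu et al. (2022), let $f_W(x)=m^{-1/2}\sum_{r=1}^m a_r\max\{0,W_r^\top x\}$. We run gradient descent (GD) in $W$, with step size $\zeta$, on
$$\sum_{i=1}^n\ell(y_if_W(x_i))+\mu\sum_{r=1}^m|W_r|^2 .$$
For $r\le m/2$ we draw $W_r(0)\sim N(0,I_d)$ and signs $a_r$ independently. We set $W_{r+m/2}(0)=W_r(0)$ and $a_{r+m/2}=-a_r$, so the initial output is zero.

Square loss is $\ell(t)=(1-t)^2$. A loss $\ell:\mathbb R\to[0,\infty)$ is *monotone* if it is convex and nonincreasing with $\ell(1)<\ell(0)$. Cross-entropy $\log(1+e^{-t})$, the exponential loss and the hinge loss are monotone.

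The NTK (Jacot et al., 2018) of this network on the sphere is
$$h(x,x')=\frac{x^\top x'\,(\pi-\arccos x^\top x')}{2\pi}.$$
Let $\mathcal N$ be its reproducing kernel Hilbert space (RKHS). We extend its elements to $\mathbb R^d$ by positive homogeneity. Define
$$\hat f_{\ell,\mu}=\arg\min_{f\in\mathcal N}\ \sum_{i=1}^n\ell(y_if(x_i))+\mu\|f\|_{\mathcal N}^2,\qquad\mu>0. \tag{1}$$
For square loss we write $\hat f_\mu$, and $\hat f_0$ is the interpolant of least norm. The *hard-margin* solution $\hat f_{\rm hm}$ is the function of least norm with $y_if(x_i)\ge1$ for all $i$.

**Proposition 1 (What GD computes).** *Fix a sample of distinct points, a small enough $\zeta$, and one of the following:*

- *square loss with $\mu\ge0$, and $f=\hat f_\mu$;*
- *a monotone loss with Lipschitz derivative and $\mu>0$, and $f=\hat f_{\ell,\mu}$;*
- *cross-entropy with $\mu=0$, and $f=\hat f_{\rm hm}$.*

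*Let $E\subset\mathbb R^d$ be a compact set on which $f$ has no zero. For every large enough iteration number $k$, the probability that $f_{W(k)}$ and $f$ have the same sign throughout $E$ tends to one as $m\to\infty$.*

Our robustness results are statements about strict signs on compact sets. They therefore hold for sufficiently wide networks trained by GD, and we state them for the kernel predictors.

## 3 Theoretical Results

The three theorems below hold with probability at least
$$1-C\gamma^{-D}\exp(-c\,nq\gamma^D). \tag{2}$$

### 3.1 Decision boundary

For $x\in M$, let $\delta_i(x)=d_M(x,\Omega_i)$. Define
$$\Theta(x)=\frac{\delta_2(x)-\delta_1(x)}{\delta_2(x)+\delta_1(x)},\qquad U(t)=\frac{\int_0^t(1-a^2)_+^{(D-1)/2}\,da}{\int_0^1(1-a^2)^{(D-1)/2}\,da}.$$
Thus $\Theta$ equals the label on $\Omega$ and vanishes on the bisector of the classes.

**Theorem 1 (Universal profile).** *Let $\varepsilon\in(0,1)$. There are $c,C>0$, depending only on $M$ and $\varepsilon$, such that the following holds under Assumptions 1–3. Let $0<\gamma\le\min\{\gamma^*,c\tau^5\}$. With probability at least (2),*
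$$|\hat f_\mu(x)-U(\Theta(x))|\le\varepsilon$$
*for all $0\le\mu\le c\,nq\gamma^{D+1}$ and all $x\in M$ with $d_M(x,\Omega)\le c\tau^5$.*

The profile does not depend on the density, the class proportions or the shape of the classes. The width of the gap may vary over many scales, and each part is bisected at its own scale. For large $n$, the range of $\mu$ includes every choice $\mu=o(n)$, hence both choices made by Hu et al.

**Remark 1 (Implicit noise injection).** We have $U(t)=\mathbb E\operatorname{sign}(t+\xi_1)$ for $\xi$ uniform on the unit ball of $\mathbb R^D$. So square loss returns the nearest-class rule, smoothed by uniform noise on the largest ball that fits in the gap.

### 3.2 Robustness

**Theorem 2 (Optimal margin).** *In the setting of Theorem 1, the constants can be chosen so that, with probability at least (2), the following holds for all $0\le\mu\le c\,nq\gamma^{D+1}$. If $z\in\mathbb R^d$ and*
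$$\operatorname{dist}(z,\Omega_1)\le\min\{(1-\varepsilon)\operatorname{dist}(z,\Omega_2),\ c\tau^p\}, \tag{3}$$
*then $\hat f_\mu(z)>0$. With the classes exchanged, $\hat f_\mu(z)<0$. In particular, whenever $\gamma^*\le c\tau^p$,*
$$(1-\varepsilon)\gamma^*\le\operatorname{mar}(\hat f_\mu)\le\gamma^* .$$

The point $z$ need not lie on $M$. The constants can also be kept when $M$ is placed in any larger space by a linear isometry. Indeed, $\hat f_\mu(z)$ depends only on $|z|$ and on the projection of $z$ to the span of $M$.

**Remark 2 (Label smoothing).** Cross-entropy with label smoothing is strictly convex and has a finite minimizer $t^*>0$. With $\mu=0$, kernel GD converges to $t^*\hat f_0$, so Theorem 2 applies to it as well.

### 3.3 Separation from cross-entropy

**Theorem 3 (Monotone losses).** *Let $M$ be as in Assumption 1 with $D\ge3$, and put $J=\lfloor(D-1)/2\rfloor$. There are $c,C>0$ depending only on $M$ with the following property. For all $\tau\le c$ and $\gamma\le c\tau$, there are classes satisfying Assumptions 1 and 2 with $\gamma^*=\gamma$. For each $q\in(0,1/2]$, there is a distribution $P_q$ on them satisfying Assumption 3 such that, with probability at least (2):*

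*(a) $\hat f_{\rm hm}$ has an adversarial example of size $C\gamma\tau^{J-1}$.*

*(b) If $q\le c\gamma^2\tau^{J-2}$, so does $\hat f_{\ell,\mu}$, simultaneously for all monotone losses $\ell$ and all $\mu>0$.*

*In both cases, either the classifier misclassifies a point of $\Omega$, or the attacked point can be taken at distance at least $c$ from the other class.*

The last sentence separates the losses already for $D=3$ and fixed $\tau$. As $\gamma\to0$, a narrow gap in one place destroys the robustness of a well-separated cluster elsewhere. Under square loss, Theorem 2 gives that cluster a robust radius independent of $\gamma$.

For $D\ge5$, the margins themselves differ polynomially.

**Corollary 4 (Separation).** *Let $D\ge5$ and $\varepsilon\in(0,1)$. For every small enough $\gamma$ there is a distribution with $\gamma^*=\gamma$ such that, once $n$ exceeds a polynomial in $1/\gamma$, with probability at least $1-\varepsilon$,*
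$$\operatorname{mar}(\hat f_0)\ge(1-\varepsilon)\gamma,\qquad \max\Big\{\operatorname{mar}(\hat f_{\rm hm}),\ \sup_{\ell\ {\rm monotone},\ \mu>0}\operatorname{mar}(\hat f_{\ell,\mu})\Big\}\le C\gamma^{1+(J-1)/p}.$$
*Here $C=C(M,\varepsilon)$. In case (F), the exponent is at least $(d+5)/10$.*

*There is also a distribution on the same classes for which, almost surely for all large $n$, $\hat f_0$ has adversarial accuracy $1$ at radius $(1-\varepsilon)\gamma$, while $\hat f_{\rm hm}$ has adversarial accuracy at most $\varepsilon$ at radius $C\gamma^{1+(J-1)/p}$.*

**Remark 3 (The exponent has the right order).** Some function equal to the labels on $\Omega$ has $H^s(M)$ norm $O(\gamma^{-s})$. By Lemma B.1, $\|\hat f_{\rm hm}\|_{\mathcal N}=O(\gamma^{-s})$. Functions in the unit ball of $\mathcal N$ are uniformly $\frac12$-Hölder on the sphere, so $\operatorname{mar}(\hat f_{\rm hm})\ge c\gamma^{D+1}$ for large $n$. In case (F), the worst-case margin of unregularized cross-entropy is therefore $\gamma^{\Theta(d)}$.

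**Remark 4 (Source of the difference).** Write a solution of (1) as $\sum_i\alpha_iy_ih(x_i,\cdot)$. The proof of Theorem 3(b) uses only two facts: $\alpha_i$ is nonincreasing in $y_if(x_i)$, and $\alpha_i\ge0$. Square loss has $\alpha_i=(1-y_if(x_i))/\mu$, so it satisfies the first. Its advantage on these distributions comes from giving *negative* weight to points where the output overshoots the label.

## 4 Multiclass Classification

Let $\Omega_1,\dots,\Omega_K$ satisfy Assumptions 1–3, and let $2\gamma^*$ be their smallest mutual distance. Encode the labels by one-hot or simplex vectors $\mathsf v_1,\dots,\mathsf v_K$. Fit each coordinate with square loss, and predict $\arg\max_j\mathsf v_j^\top\hat f_\mu(z)$.

**Proposition 2 (Nearest-class rule).** *Take $\gamma$, $\mu$ and the probability as in Theorem 2, with constants that may also depend on $K$. The predicted class at $z\in\mathbb R^d$ is $i$ whenever*
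$$\operatorname{dist}(z,\Omega_i)\le\min\Big\{(1-\varepsilon)\min_{j\ne i}\operatorname{dist}(z,\Omega_j),\ c\tau^p\Big\}.$$

Near the data, the decision regions thus approximate the Voronoi cells of the classes.

## 5 Conclusions

In the NTK regime, square loss attains the optimal input margin for all regular classes with a narrow gap, and no convex decreasing loss does.

The results have limits. Labels are noiseless. The constants in Theorems 1 and 2 come from compactness, and the required network width is not quantified. Theorem 3 does not cover early stopping, and part (b) uses clusters of small probability. It is also a worst-case statement: on image data, kernel logistic regression can be the more robust method at large radii (Yadav et al., 2026). Whether square loss still bisects the gap under feature learning remains open.

# Appendix

## A Gradient Descent and Neural Tangent Kernel

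*Proof of Proposition 1.* This is the standard lazy-training argument. Put $\theta=1-2\zeta\mu>0$ and $g_i(k)=-y_i\ell'(y_if_{W(k)}(x_i))$. Then
$$W_r(k)=\theta^kW_r(0)+\frac{a_r}{\sqrt m}V_r(k),\qquad V_r(k)=\zeta\sum_{t<k}\theta^{k-1-t}\sum_ig_i(t)\,\mathbb I\{W_r(t)^\top x_i\ge0\}\,x_i .$$
Define kernel GD by $f_0=0$ and $f_{k+1}=\theta f_k-\zeta\sum_iy_i\ell'(y_if_k(x_i))h(x_i,\cdot)$. We claim that $f_{W(k)}\to f_k$ uniformly on the sphere, in probability.

Suppose this holds before step $k$. Then $\max_{r,\,t\le k}|V_r(t)|=O_{\mathbb P}(1)$. So a neuron changes its activation at a unit vector $x$ only if $|W_r(0)^\top x|=O_{\mathbb P}(m^{-1/2})$. Slabs form a VC class, so the fraction of such neurons is $o_{\mathbb P}(1)$ uniformly in $x$. Since $f_{\theta^kW(0)}=0$,
$$f_{W(k)}(x)=\zeta\sum_{t<k}\theta^{k-1-t}\sum_ig_i(t)\,\frac{x_i^\top x}{m}\sum_r\mathbb I\{W_r(0)^\top x_i\ge0,\ W_r(0)^\top x\ge0\}+o_{\mathbb P}(1).$$
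The uniform law of large numbers proves the claim at step $k$.

The $f_k$ are GD iterates in the finite-dimensional span of the $h(x_i,\cdot)$, and the Gram matrix is invertible by Lemma B.1. In the first two cases the objective is smooth and strongly convex on this span, so $f_k\to f$. In the third case we use Soudry et al. (2018, Theorem 3): on linearly separable data, GD on cross-entropy with a small constant step converges in direction to the hard-margin solution. In every case, $f_k$ has the sign of $f$ throughout $E$ for large $k$. ∎

## B The Reproducing Kernel Hilbert Space

In case (L), let $\tilde h$ be the restriction of $h$ to $M$. In case (F), choose smooth $\psi_1,\psi_2$ with $\psi_1^2+\psi_2^2=1$, such that $\psi_1=1$ on $\{x_d\ge1/4\}$ and $\psi_1=0$ on $\{x_d\le1/8\}$. Put
$$\tilde h(x,x')=\psi_1(x)\psi_1(x')h(x,x')+\psi_2(x)\psi_2(x')e^{-|x-x'|/(2\pi)} .$$
Let $\mathcal H$ be the RKHS of $\tilde h$ on $M$, and write $\tilde h_x=\tilde h(x,\cdot)$.

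Both kernels have the same Gram matrix on the sample, so our predictors have the same coefficients and norms in $\mathcal H$ and $\mathcal N$. Their values agree on $M$ in case (L), and on $\{x_d\ge1/4\}$ in case (F). We identify the two versions.

We use the following standard facts about pseudodifferential operators (Taylor, 2011, Chapter 7; Shubin, 2001, Chapter I).

- Suppose a kernel is smooth off the diagonal and expands at the diagonal in homogeneous terms of degrees $1,2,\dots$. Then it defines a classical operator of order $-D-1$, whose principal symbol is the Fourier transform of the leading term.
- An injective self-adjoint elliptic classical operator on a closed manifold has a classical inverse.
- An operator with symbol in $S^{2s}_{1,0}$ lowers Sobolev regularity by $2s$, and its commutator with a smooth function lowers it by $2s-1$. Its kernel is $O(|x-x'|^{-D-2s})$. These bounds involve only finitely many seminorms.

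The Sobolev description below is known on the sphere (Geifman et al., 2020; Chen and Xu, 2021). We also need the principal symbol.

**Lemma B.1.** *We have $\mathcal H=H^s(M)$ with equivalent norms, and $\langle f,g\rangle_{\mathcal H}=\int_Mg\,Af$. Here $A$ is a symmetric classical operator of order $2s$ with principal symbol $c_D^{-1}|\xi|^{2s}$, where $c_D>0$. In particular, $\mathcal H\subset C^{1/2}(M)$, and Gram matrices at distinct points are invertible.*

*Proof.* For $t=|x-x'|<2$,
$$h(x,x')=(1-t^2/2)\,\frac{\pi-2\arcsin(t/2)}{2\pi}=a(t^2)-t\,b(t^2), \tag{4}$$
where $a,b$ are smooth, $a(0)=1/2$ and $b(0)=1/(2\pi)$. So $\tilde h$ is smooth off the diagonal, with leading singular term $-|v|/(2\pi)$ in normal coordinates. Away from the origin, this term has Fourier transform $c_D|\xi|^{-2s}$. Hence the integral operator $T$ of $\tilde h$ is nonnegative and elliptic of order $-2s$.

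For injectivity, write $h=u/4+\sum_{j\ge1}b_ju^{2j}$ with $u=x^\top x'$ and all $b_j>0$. If $\iint h\,\phi\otimes\phi=0$, then $\phi$ annihilates all even polynomials on the sphere. These are dense in the continuous functions on any compact subset without antipodal pairs. This settles case (L). In case (F), apply the same argument to $\psi_1\phi$, and strict positivity of the Laplace kernel to $\psi_2\phi$.

Take $A=T^{-1}$. The RKHS is its form domain, which is $H^s(M)$ by Gårding's inequality. ∎

**Rescaling.** Fix $o\in M$ and normal coordinates at $o$, with volume density $\mathcal J$. Take $\chi_0\in C_c^\infty(B_{2\iota})$ equal to $1$ on $B_\iota$, and $\chi_1\in C_c^\infty(B_{3\iota})$ equal to $1$ on $B_{2\iota}$. Let $\mathsf a(v,\xi)$ be the symbol of the symmetric operator $c_D\chi_1\mathcal JA\chi_1$ on $\mathbb R^D$. Let $A_r$ have symbol $\mathsf a_r(v,\xi)=r^{2s}\mathsf a(rv,\xi/r)$, and put $A_0=(-\Delta)^s$.

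For $f\in\mathcal H$, define $f^{(r)}(v)=\chi_0(rv)f(\exp_orv)$. For $\phi\in H^s$ supported in $B_{\iota/(2r)}$, define $\phi_M$ on $M$ by $\phi_M(\exp_orv)=\phi(v)$. Since $2s-D=1$ and the kernel of $A$ is bounded away from the diagonal,
$$c_D\,r\,\langle f,\phi_M\rangle_{\mathcal H}=\langle A_rf^{(r)},\phi\rangle+O\big(r^{2s}\|f\|_\infty\|\phi\|_{L^1}\big). \tag{5}$$

**Lemma B.2.** *There is an integer $k_0$ such that the following hold uniformly in $o$, in the coordinates and in $r\in[0,1]$. Let $\phi,\phi'\in H^s$ and $\eta\in C^\infty$ be supported in $B_R$.*

*(a) Off the diagonal, the kernel of $A_r$ is bounded by $C|v-v'|^{-D-2s}$.*

*(b) $|\langle A_r\phi,\phi'\rangle|\le C_R\|\phi\|_{H^s}\|\phi'\|_{H^s}$. The same holds for $A_r-A_0$, with a constant that tends to $0$ as $r\to0$.*

*(c) $|\langle[A_r,\eta]\phi,\phi'\rangle|\le C_R\|\eta\|_{C^{k_0}}\|\phi\|_{H^{s-1}}\|\phi'\|_{H^s}$.*

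*(d) $|A_r\eta(v)|\le C_R\|\eta\|_{C^{k_0}}(1+|v|)^{-D-2s}$, and $A_r\eta\to A_0\eta$ pointwise as $r\to0$.*

*Proof.* By compactness of $M$, the seminorms of $\mathsf a$ are uniformly bounded. The kernel bound is invariant under the rescaling, which gives (a). We also have
$$|\partial_v^{\alpha}\partial_\xi^{\alpha'}\mathsf a_r|\le Cr^{|\alpha|}(r+|\xi|)^{2s-|\alpha'|},\qquad \mathsf a_r\to|\xi|^{2s}.$$
Split $\mathsf a_r$ with a fixed cutoff at $|\xi|\asymp1$. The low-frequency parts have uniformly bounded kernels that converge locally uniformly. For bounded $v$, the high-frequency parts are bounded and convergent in $S^{2s}_{1,0}$, because the lower-order terms of $\mathsf a$ acquire a factor $r$. This gives (b) and (c). Part (d) follows from (a) and dominated convergence in the Fourier integral. ∎

By (a), $\langle A_ru,\phi\rangle$ is defined whenever $u\in H^s_{\rm loc}$ grows with an exponent below $2s$.

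## C Proofs of Main Results

### C.1 Proof of Theorem 1

We combine a blow-up argument with a Liouville theorem, following the scheme of Ros-Oton and Serra (2016) for operators of order below two. Here the order is $D+1$, the constraints are discrete, and the gap degenerates. Put
$$\beta=s/2,\qquad\text{so that } 2\beta<D .$$

A *configuration* consists of:

- a fixed number of classes satisfying Assumptions 1 and 2, at mutual distance at least $2\gamma$, each with a label in $\{-1,0,1\}$;
- a finite sample in their union $\Omega$, with at least $N>0$ points in $B(x,\omega)$ for every $x\in\Omega$;
- parameters $\mu\in[0,N\omega]$ and $\rho\in[\gamma,\infty]$.

Let $f_\rho$ minimize
$$\sum_i(f(x_i)-y_i)^2+\mu\big(\|f\|_{\mathcal H}^2+\rho^{-2s}\|f\|_{L^2}^2\big).$$
For $\mu=0$, let it be the interpolant that minimizes the bracket. The choice $\rho=\infty$ gives $\hat f_\mu$. Define $\delta(x)=d_M(x,\Omega)$ and the $1$-Lipschitz local scale
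$$r(x)=\min\{\max\{\delta(x),\gamma\},\rho\}.$$

We consider sequences of configurations, omit the index, and pass to subsequences freely.

Suppose we rescale about points $o$ at scales $r$ with $r/\tau\to0$. The two balls in Assumption 2 then flatten to complementary half-spaces. So each rescaled class converges to $\emptyset$, a closed half-space, or $\mathbb R^D$. This means that compact subsets of the interior, or of the complement, of the limit eventually lie inside, or outside, the rescaled class. The rescaled distance functions converge too. The limits have disjoint interiors. Hence at most two are nonempty, and if there are two, they are opposite parallel half-spaces. After a rotation, the complement of their union is $\{v_1\in I\}$ for an open interval $I$, possibly empty or unbounded.

The next three lemmas are proved in Appendix D.

**Lemma C.1 (Blow-up).** *Take a sequence of configurations, points $o$ and numbers $Q\ge1$, and put $r=r(o)$. Suppose that $\omega/\gamma\to0$, $r/\tau\to0$, and*
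$$|f_\rho(x)|\le CQ\,(1+d_M(x,o)/r)^\beta\quad\text{on }M .$$
*Along a subsequence, $f_\rho^{(r)}/Q$ converges locally uniformly to some $u\in H^s_{\rm loc}$. On each limit class, $u$ equals the label times $\lim1/Q$. On $\{v_1\in I\}$, we have $(A_0+\lambda)u=0$ with $\lambda=c_D\lim(r/\rho)^{2s}$. If there are two limit classes, then $|I|\ge2$.*

**Lemma C.2 (Liouville).** *Let $u\in H^s_{\rm loc}$ vanish for $v_1\notin I$ and solve $(A_0+\lambda)u=0$ on $\{v_1\in I\}$. Then $u=0$ in each of the following cases:*

*(i) $I\ne\mathbb R$, $\lambda\ge0$, and $|u(v)|\le C(1+|v_1|)^\beta$;*

*(ii) $I=\mathbb R$, $\lambda>0$, and $u$ is bounded.*

**Lemma C.3 (Profile).** *The function $U(v_1)$ belongs to $H^s_{\rm loc}$ and is annihilated by $A_0$ on $\{|v_1|<1\}$.*

**Step 1: a growth bound.** We show that there are $c_0,C_0$ such that every configuration with $\omega\le c_0\gamma$ satisfies
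$$|f_\rho(x)|\le C_0\Lambda(x),\qquad\Lambda(x):=1+\|f_\rho\|_\infty\,(r(x)/\tau)^\beta. \tag{6}$$
Otherwise there is a sequence with $\omega/\gamma\to0$ and $\max|f_\rho|/\Lambda\to\infty$. Let $o$ attain the maximum, and put $r=r(o)$ and $Q=|f_\rho(o)|$. Then $Q\to\infty$. Also $r/\tau\to0$, because $Q/\Lambda(o)\le(\tau/r)^\beta$. By maximality and $\gamma\le r$,
$$\frac{|f_\rho(x)|}{Q}\le\max\Big\{1,\frac{r(x)}r\Big\}^\beta\le\max\Big\{1,\frac{\delta(x)}r\Big\}^\beta. \tag{7}$$
Since $r(\cdot)$ is $1$-Lipschitz, Lemma C.1 applies. The limit $u$ vanishes on the limit classes and has $|u(0)|=1$.

If some limit class is nonempty, (7) gives $|u(v)|\le C(1+|v_1|)^\beta$. If none is, then $\delta(o)/r\to\infty$. This forces $r=\rho$, so $\lambda>0$, and the first inequality in (7) gives $|u|\le1$. Both cases contradict Lemma C.2.

**Step 2: a bound independent of the gap.** Fix $c_1$ with $C_0c_1^\beta\le1/2$. Assume $\gamma\le c_1\tau$ and $\omega\le c_0\gamma$, and take $\rho=c_1\tau$. Since $r(x)\le\rho$, (6) gives $\|f_\rho\|_\infty\le2C_0$.

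Put $g=\hat f_\mu-f_\rho$. Testing both optimality conditions with $g$ and subtracting gives
$$\|g\|_{\mathcal H}^2\le\rho^{-2s}\int_Mf_\rho\,g\le C\tau^{-2s}\|g\|_{\mathcal H}.$$
This bounds $\|\hat f_\mu\|_\infty$. Now apply (6) with $\rho=\infty$ and use $2s=4\beta$. We obtain
$$\|\hat f_\mu\|_\infty\le C\tau^{-D-1},\qquad|\hat f_\mu(x)|\le C+C\Big(\frac{\max\{\delta(x),\gamma\}}{\tau^5}\Big)^\beta. \tag{8}$$

**Step 3: the limit.** We show that, for some $c_2>0$, the conclusion of the theorem holds at $o$ whenever $\max\{\gamma,\delta(o)\}\le c_2\tau^5$ and $\omega\le c_2\gamma$.

Otherwise it fails along a sequence with $\rho=\infty$, $r(o)/\tau^5\to0$ and $\omega/\gamma\to0$. By (8), Lemma C.1 applies with $Q=1$, and the limit $u$ is bounded. Some limit class is nonempty, since $\delta(o)\le r(o)$.

- If there is one limit class, Lemma C.2 applied to $u$ minus its label shows that $u$ equals that label. The value $\Theta(o)$ tends to the same label.
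- If there are two, let $t(v)$ be the affine function equal to $1$ on the boundary of the first and to $-1$ on the boundary of the second. Lemmas C.2 and C.3 give $u=U\circ t$. Moreover $U(\Theta(o))\to U(t(0))$.

In both cases $\hat f_\mu(o)-U(\Theta(o))\to0$, a contradiction.

**Step 4: sampling.** Put $\omega=c_2\gamma$. By Assumption 2, for $x\in\Omega$ the set $B(x,\omega/2)\cap\Omega$ contains a ball of radius $\omega/8$. It therefore has probability at least $cq\omega^D$. Apply Chernoff's bound at each point of an $\omega/2$-net of $\Omega$ of size $O(\omega^{-D})$. With probability at least (2), the sample gives a configuration with $N=c\,nq\omega^D$. The range $\mu\le N\omega$ then contains the stated range. ∎

### C.2 Proof of Theorem 2

Off the manifold, the predictor is approximately a positive average of its values on the manifold.

**Lemma C.4.** *In case (L), let $z\in\mathbb S^{d-1}\setminus M$ have nearest point $x\in M$, with $w=|z-x|$ small. Put $P_z=A[h(z,\cdot)|_M]$. Then*
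$$|P_z(x')|\le C\big(w^2(w+t)^{-D-2}+w(w+t)^{-D}\big),\qquad t=d_M(x,x').$$
*Along any sequence with $w\to0$, the functions $w^DP_z(\exp_xwv)$ converge pointwise to $\Pi(v)=c(1+|v|^2)^{-D-1/2}$, where $c>0$.*

For a unit vector $x'$, we have $|z-x'|^2=(|z|-1)^2+|z|\,\big|z/|z|-x'\big|^2$. So (3) passes to $z/|z|$ after doubling $c$, and by homogeneity we may assume $|z|=1$.

By Step 4 above, it suffices to rule out a sequence of configurations and points $z$ with $\hat f_\mu(z)\le0$ and
$$\gamma/\tau^5\to0,\qquad\omega/\gamma\to0,\qquad e_1/\tau^p\to0,\qquad e_1\le(1-\varepsilon)e_2,$$
where $e_i=\operatorname{dist}(z,\Omega_i)$.

Let $x\in M$ be nearest to $z$, and put $w=|z-x|\le e_1$. Since $z-x$ is normal to $M$,
$$|z-x'|^2=w^2+(1+O(w))\,|x-x'|^2\qquad(x'\in M).$$
It follows that $\delta_1(x)\le Ce_1$ and
$$\varepsilon w^2+(1-o(1))\,\delta_1(x)^2\le(1-\varepsilon)^2(1+o(1))\,\delta_2(x)^2 .$$
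Hence, eventually,
$$\delta_1(x)\le(1-\varepsilon/2)\,\delta_2(x),\qquad w\le C_\varepsilon\,\delta_2(x),\qquad\Theta(x)\ge\varepsilon/4. \tag{9}$$
If $w=0$, which always holds in case (F), Step 3 gives $\liminf\hat f_\mu(z)\ge U(\varepsilon/4)>0$, a contradiction.

Now let $w>0$. The reproducing property gives
$$\hat f_\mu(z)=\langle\hat f_\mu,h(z,\cdot)|_M\rangle_{\mathcal H}=\int_MP_z\hat f_\mu .$$
By (8), $|\hat f_\mu|\le C$ on $B(x,\tau^5)$, and $|\hat f_\mu|\le C\tau^{-D-1}$ everywhere. So for fixed $R\ge1$,
$$\int_{M\setminus B(x,Rw)}|P_z\hat f_\mu|\le C\Big(R^{-2}+w\log\frac1w\Big)+C\tau^{-D-1}\Big(w^2\tau^{-10}+w\log\frac1\tau\Big)=CR^{-2}+o(1),$$
because $w=o(\tau^{D+5})$. On $B(x,Rw)$, Step 3 gives $\hat f_\mu=U\circ\Theta+o(1)$ uniformly. Letting $R\to\infty$ yields
$$\liminf\hat f_\mu(z)\ge\liminf\int_{\mathbb R^D}\Pi(v)\,U(\Theta(\exp_xwv))\,dv. \tag{10}$$

If $\delta_2(x)/w\to\infty$, then $\Theta(\exp_xwv)=\Theta(x)+o(1)$ for each $v$. The right side of (10) is then positive by (9).

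Otherwise $\delta_2(x)/w\to b\in(0,\infty)$. By (9), the classes rescaled by $w$ converge to $\{v_1\ge a\}$ and $\{v_1\le-b\}$ with $-b\le a<b$. So $U(\Theta(\exp_xwv))$ converges almost everywhere to a function $V(v_1)$. This function is nondecreasing from $-1$ to $1$, and odd about the point $(a-b)/2<0$. Thus $V(t)+V(-t)=V(t)-V(t+a-b)$ is nonnegative and not almost everywhere zero. Since $\Pi$ is positive and even, the right side of (10) is again positive. This is the required contradiction.

Finally, suppose $\gamma^*\le c\tau^p$. Every $z$ within $(1-\varepsilon)\gamma^*$ of $\Omega_1$ has distance at least $\gamma^*$ from $\Omega_2$, so it satisfies (3). The same holds with the classes exchanged, which gives the margin bound. ∎

### C.3 Proof of Theorem 3

The classes consist of thin alternating shells and small distant islands. The shells force a large norm. We show that the islands must then carry large coefficients, and that large positive coefficients make the predictor drop steeply just outside an island.

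**The distribution.** Fix $o\in M$, taking the center of the cap in case (F). Use polar coordinates $x=\exp_o(t\vartheta)$, and let $\mathcal A=\{\iota\le t\le3\iota\}$.

Let $\kappa>0$ be a constant, depending only on $M$, to be fixed in Step 2. Choose distinct labelled points $o_1,\dots,o_L\in\mathcal A\setminus\{t=2\iota\}$ so that every point of $\mathcal A$ is within $\kappa$ of a point of each label. The *islands* are the closed balls of radius $\tau$ about these points, with the same labels.

Put $t_j=2\iota+4j\tau$ and $Z(t)=\prod_{j=1}^J(t-t_j)$. The *core* is
$$\{t_0\le t\le t_{J+1}:\ |t-t_j|\ge g\text{ for }1\le j\le J\},$$
with label $\operatorname{sign}Z(t)$.

For small $\tau$, the islands are at distance at least some $d_0(M)>0$ from each other and from the core. Assumption 2 follows from the triangle inequality. By continuity, we can choose $g\in[\gamma,2\gamma]$ so that $\gamma^*=\gamma$.

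Let $P_q$ put mass $q$ uniformly on the islands, and mass $1-q$ on the core, uniformly in $(t,\vartheta)$. Its density is at least $q$ for small $\tau$.

Put $b=g\tau^{J-1}$. Partition the core into *rings* $R$, on each of which $t$ ranges over an interval of length between $g$ and $2g$. With $Z_R=\min_R|Z|$, we have
$$Z_R\ge b,\qquad\max_R|Z|\le3^JZ_R .$$
Fix a ring $R_0$ adjacent to a gap. It satisfies $Z_{R_0}\le Cb$.

**The event.** Let $\varepsilon_0>0$ be a constant to be fixed in Step 2, and let $n_R$ count the sample points in $R$. We require that the islands contain at most $2nq$ sample points, and that every ring satisfies
$$n_R\ge\frac{c\,ng}\tau,\qquad\Big\|\frac1{n_R}\sum_{x_i\in R}\tilde h_{x_i}-\mathbb E[\tilde h_X\mid X\in R]\Big\|_{\mathcal H}\le\varepsilon_0b. \tag{11}$$
Chernoff's bound controls the counts. By Pinelis (1994, Theorem 3.5), the mean of $k$ independent centered Hilbert space vectors of norm at most $2$ has norm above $a$ with probability at most $2e^{-ka^2/8}$. Here
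$$n_Rb^2\ge c\,ng^3\tau^{2J-3}\ge c\,ng^D,$$
using $g\le\tau$ when $J\ge2$, and $D\ge3$ when $J=1$. So the event has probability at least (2).

**The predictor.** Let $f$ be any predictor in the theorem. Optimality gives $f=\sum_i\alpha_iy_i\tilde h_{x_i}$, where, with $u_i=y_if(x_i)$,
$$\alpha_i\ge0,\qquad(\alpha_i-\alpha_j)(u_i-u_j)\le0. \tag{12}$$
For $\hat f_{\ell,\mu}$, this holds because $-2\mu\alpha_i\in\partial\ell(u_i)$. For $\hat f_{\rm hm}$, it holds because $\alpha_i>0$ only where $u_i$ is minimal.

Also $f\ne0$. This is clear for $\hat f_{\rm hm}$. For $\hat f_{\ell,\mu}$, it follows because all subgradients of $\ell$ at $0$ are negative and the Gram matrix is invertible.

Rescale so that $\|f\|_{\mathcal H}=1$. This preserves (12) and gives $|u_i|\le1$. We may assume $yf\ge0$ on $\Omega$, since otherwise a point of $\Omega$ is misclassified. Write $\alpha_S=\sum_{x_i\in S}\alpha_i$, and let $\nu$ be the total coefficient of the islands.

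**Step 1: $f$ is small on the core.** Within distance $\kappa$ of each point of $\mathcal A$, $f$ takes both a nonnegative and a nonpositive value. So $|f|\le C\sqrt\kappa$ on $\mathcal A$.

Let $\bar f(t)$ be the average of $f$ over $\vartheta$. Then $\|\bar f\|_{H^s(\iota,3\iota)}\le C$. Since $J<s-1/2$, this space embeds compactly in $C^J$. Hence $\|\bar f\|_{C^J}\le\varepsilon_0$ once $\kappa$ is small enough in terms of $\varepsilon_0$ and $M$.

The function $\bar f$ has a zero $t_j'$ in each interval $[t_j-g,t_j+g]$. The interpolation remainder formula gives, on the core,
$$|\bar f(t)|\le\frac{\varepsilon_0}{J!}\prod_{j=1}^J|t-t_j'|\le2\varepsilon_0|Z(t)| .$$
By (11), the mean $\bar u_R$ of the $u_i$ over a ring therefore satisfies
$$\bar u_R\le C_1\varepsilon_0Z_R,\qquad C_1=2\cdot3^J+1. \tag{13}$$

**Step 2: the islands carry large coefficients.** Let $F$ be $Z(t)$ times a fixed cutoff that is supported in $\mathcal A$ and equals $1$ near $\{t=2\iota\}$. Then $\|F\|_{\mathcal H},\|F\|_\infty\le C_2$, with $C_2$ independent of $\kappa$. From $\langle f,F\rangle_{\mathcal H}=\sum_i\alpha_iy_iF(x_i)$, we get
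$$\sum_R\alpha_RZ_R\le C_2(1+\nu). \tag{14}$$
Summing the second inequality of (12) over pairs in $R$ gives $\sum_{x_i\in R}\alpha_iu_i\le\alpha_R\bar u_R$. Therefore
$$1=\|f\|^2_{\mathcal H}=\sum_i\alpha_iu_i\le C_1C_2\varepsilon_0(1+\nu)+\nu .$$
Fix $\varepsilon_0=1/(2C_1C_2)$, and then fix $\kappa$, $L$ and $d_0$. We obtain $\nu\ge1/3$. So some island $S$ has
$$\alpha_S\ge\nu/L\ge1/(3L).$$

**Step 3: some sample point of $S$ has $u_i\le C_3b$.** By (13) and Markov's inequality, at least half of the sample points in $R_0$ have $u_i\le C_3b$, for a suitable constant $C_3$.

For $\hat f_{\rm hm}$, the island $S$ contains a point with $\alpha_i>0$. There $u_i$ is minimal, and the claim follows.

In case (b), suppose that all sample points of $S$ have $u_i>C_3b$. By (12), each of those points of $R_0$ has coefficient at least $\max_{x_i\in S}\alpha_i\ge\nu/(2Lnq)$. Hence $\alpha_{R_0}\ge c\nu g/(\tau q)$. But (14) gives $\alpha_{R_0}\le4C_2\nu/b$. These bounds are incompatible when $q$ is below a small multiple of $gb/\tau=g^2\tau^{J-2}$.

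**Step 4: $f$ changes sign next to $S$.** By symmetry, suppose $S$ has label $+1$, and let $o'$ be its center. Write $f=\sum_{x_i\in S}\alpha_i\tilde h_{x_i}+f'$. Then $\|f'\|_{\mathcal H}\le1+\alpha_S\le C\alpha_S$.

Let $\chi$ be smooth, equal to $0$ on $B(o',d_0/4)$ and to $1$ outside $B(o',d_0/2)$. For $x\in B(o',2\tau)$,
$$|\Delta f'(x)|=\big|\langle f',\chi\,\Delta_x\tilde h(x,\cdot)\rangle_{\mathcal H}\big|\le C\alpha_S .$$
On the other hand, (4) gives
$$\Delta_xh(x,x_i)=-\frac{D-1}{2\pi\,d_M(x,x_i)}+O(1).$$
All $\alpha_i$ are nonnegative. So, for small $\tau$ and some $c_3>0$, we have $\Delta f\le-c_3/\tau$ on $B(o',2\tau)$, except at the sample points with $\alpha_i>0$.

For $0<a<\tau$, put
$$\psi(x)=\frac{c_3}{4D\tau}\big((\tau+a)^2-d_M(x,o')^2\big).$$
For small $\tau$ we have $\Delta\,d_M(\cdot,o')^2\le3D$ on this ball. Hence $\Delta(f-\psi)<0$ away from the exceptional points. At an exceptional point, the one-sided derivatives of $f-\psi$ in two opposite directions have a negative sum. Thus $f-\psi$ has no local minimum in $B(o',\tau+a)$. Its minimum over the closed ball is attained at a boundary point $z$, where $\psi(z)=0$.

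Comparing with the sample point from Step 3 gives
$$f(z)\le C_3b-\frac{c_3}{2D}\,a .$$
Take $a=2D(C_3+1)b/c_3$, which is less than $\tau$ because $\gamma\le c\tau$. Then
$$f(z)\le-b,\qquad\operatorname{dist}(z,S)\le a\le C\gamma\tau^{J-1}. \tag{15}$$
Since $S$ is at distance at least $d_0$ from the other class, the proof is complete. ∎

### C.4 Proof of Corollary 4

Take $\tau=(\gamma/c)^{1/p}$, with $c$ from Theorem 2, and take $q$ as large as Theorem 3(b) allows. The two theorems give the first claim. In case (F), we have $J=\lfloor d/2\rfloor-1$, so $1+(J-1)/5\ge(d+5)/10$.

For the second claim, let $f^*$ be the function of least norm with $yf^*\ge1$ on all of $\Omega$. Under any distribution satisfying Assumption 3, the sample almost surely becomes dense in $\Omega$. The functions $\hat f_{\rm hm}$ are the least-norm points of a decreasing sequence of closed convex sets. They therefore converge in $\mathcal N$ to the least-norm point of the intersection, which is $f^*$. In particular, they eventually have the correct sign on $\Omega$.

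Apply (15) under $P_{1/2}$ and pass to a subsequence. This gives an island point $x$ and a point $z$ with $|z-x|\le Cb$ and $y(x)f^*(z)<0$.

Now put mass $1-\varepsilon$ uniformly on $\Omega\cap B(x,b)$, and mass $\varepsilon$ uniformly on $\Omega$. For large $n$, the single point $z$ is an attack on $\hat f_{\rm hm}$ of size $(C+1)b$ at every point of $\Omega\cap B(x,b)$. The claim about $\hat f_0$ follows from Theorem 2 and the Borel–Cantelli lemma. ∎

### C.5 Proof of Proposition 2

Fix $j\ne i$. By linearity, $(\mathsf v_i-\mathsf v_j)^\top\hat f_\mu$ is a positive multiple of the scalar fit $f$ to the labels $1$ on $\Omega_i$, $-1$ on $\Omega_j$, and $0$ on the other classes. Steps 1, 2 and 4 of Appendix C.1 already cover such labels.

Define $\Theta$ using $\Omega_i$ and the union of the other classes. In Step 3 there are still at most two limit classes, and there are three cases.

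- If $\Omega_i$ is absent from the limit, then $u\ge-1$ and $\Theta(o)\to-1$.
- If it is alone, then $u=1$.
- If it faces a class with label $y\in\{-1,0\}$, then $u=\frac12(1+U\circ t)+\frac y2(1-U\circ t)\ge U\circ t$.

Thus $f\ge U\circ\Theta-o(1)$ near the data. Appendix C.2 uses only this lower bound, the estimates (8), and the description of the limit classes. It gives $f(z)>0$. ∎

## D Proofs of Lemmas in the Appendix

### D.1 An interior estimate

**Lemma D.1.** *For $R,L\ge1$, there are $r_R>0$ and $C_{R,L}$ with the following property. Let $0\le r\le r_R$. Let $u\in H^s_{\rm loc}$ satisfy $|u(v)|\le L(1+|v|)^\beta$, and let $G$ be smooth with $\|G\|_{H^s(B_{2R})}\le L$. Suppose that*
$$\langle A_ru,\phi\rangle\le L\|\phi\|_{L^1}\quad\text{for all }\phi=\eta^2(u-G),\ \eta\in C_c^\infty(B_{2R}).$$
*Then $\|u\|_{H^s(B_R)}\le C_{R,L}$.*

*Proof.* Put $g=u-G$ and $E(a)=\|g\|_{H^s(B_a)}$. For $R\le a<b\le2R$, choose standard cutoffs $\eta$ and $\chi$. Let $\eta$ equal $1$ on $B_a$ and be supported in $B_{(2a+b)/3}$. Let $\chi$ equal $1$ on $B_{(a+2b)/3}$ and be supported in $B_b$. Then
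$$\langle A_r(\eta g),\eta g\rangle=\langle A_ru,\eta^2g\rangle+\langle[A_r,\eta](\chi g),\eta g\rangle-\langle A_r(\chi G),\eta^2g\rangle-\langle A_r((1-\chi)u),\eta^2g\rangle .$$
The form of $A_0$ is coercive on functions supported in $B_{2R}$. By Lemma B.2(b), the left side is at least $c_R\|\eta g\|_{H^s}^2$ for small $r$.

We bound the four terms on the right by the hypothesis and by parts (c), (b) and (a) of Lemma B.2, in that order. For some exponent $k_1$, this gives
$$E(a)\le\|\eta g\|_{H^s}\le C(b-a)^{-k_1}\big(1+\|\chi g\|_{H^{s-1}}\big).$$
Now $\|\chi g\|_{H^{s-1}}\le\|\chi g\|_{H^s}^{1-1/s}\|\chi g\|_{L^2}^{1/s}$ and $\|\chi g\|_{L^2}\le C$. Young's inequality yields
$$E(a)\le\tfrac12E(b)+C(b-a)^{-k_2}.$$
A bounded function satisfying this for all $R\le a<b\le2R$ has $E(R)\le C'$, with $C'$ independent of its bound (Giusti, 2003, Lemma 6.1). ∎

### D.2 Proof of Lemma C.1

Either $r=\gamma$ or $r\le\delta(o)$. In the first case, the rescaled classes are at distance at least $2$ from each other. In the second, they are at distance at least $1$ from the origin. So two limit half-spaces are always at distance at least $2$.

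We can therefore choose a smooth bounded function $G_0$ that equals the label on the $1/2$-neighborhood of each limit class. Put $G=G_0/Q$ and $\tilde u=f_\rho^{(r)}/Q$. Let $v^i$ denote the rescaled sample points. Late in the sequence, $G(v^i)=y_i/Q$ for all $v^i\in B_{2R}$.

Let $\phi=\eta^2(\tilde u-G)$ with $\eta\in C_c^\infty(B_{2R})$, and test the optimality condition of $f_\rho$ with $\phi_M$. By (5) and $\|f_\rho\|_\infty\le CQr^{-\beta}$,
$$\langle A_r\tilde u,\phi\rangle+c_D\Big(\frac r\rho\Big)^{2s}\int\tilde u\,\phi\,\mathcal J(rv)\,dv+\frac{c_Dr}\mu\sum_i\eta^2(\tilde u-G)^2(v^i)=O\big(r^{2s-\beta}\|\phi\|_{L^1}\big). \tag{16}$$
If $\mu=0$, then $\phi_M$ vanishes on the sample and the sum is omitted.

The sum is nonnegative and $r\le\rho$. So Lemma D.1 bounds $\tilde u$ in $H^s(B_R)$, and hence in $C^{1/2}(B_R)$, for every $R$. A subsequence converges locally uniformly to some $u\in H^s_{\rm loc}$.

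Returning to (16), we get
$$\sum_{v^i\in B_R}(\tilde u-G)^2(v^i)\le C_R\,\mu/r .$$
Let $v$ be interior to a limit class. Eventually at least $N$ rescaled sample points lie within $O(\omega/r)$ of $v$. At one of them,
$$(\tilde u-G)^2\le\frac{C_R\,\mu}{Nr}\le\frac{C_R\,\omega}r\to0 .$$
Equicontinuity gives $u(v)=G_0(v)\lim1/Q$, and continuity extends this to the whole limit class.

Finally, let $\phi\in C_c^\infty(\{v_1\in I\})$. Eventually $\phi_M$ vanishes on the sample, so (16) holds for this $\phi$ without the sum. Write $\langle A_r\tilde u,\phi\rangle=\int\tilde u\,A_r\phi$. Lemma B.2(d) and dominated convergence give $\int u\,(A_0+\lambda)\phi=0$. ∎

### D.3 Proof of Lemma C.2

For a cutoff $\eta$, the function $\eta^2u$ is an admissible test function. Indeed, it is an $H^s$ limit of smooth functions supported in $\{v_1\in I\}$, obtained by a small translation or dilation followed by mollification. Hence $\langle A_0u,\eta^2u\rangle\le0$.

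Suppose $|u(v)|\le C(1+|v|)^b$ with $0\le b\le\beta$. Apply Lemma D.1 to $R^{-b}u(R\,\cdot)$, with $r=0$ and $G=0$. For $R\ge1$, this gives
$$\|R^{-b}u(R\,\cdot)\|_{H^s(B_2)}\le C,\qquad[u]_{C^{1/2}(B_{2R})}\le CR^{b-1/2}. \tag{17}$$
If $b<1/2$, it follows that $u$ is constant. Otherwise, let $e$ be any vector with first coordinate zero, or any vector at all in case (ii). Then $u(\cdot+e)-u$ solves the same problem with growth exponent $b-1/2$.

Iterating, some finite difference of $u$ in direction $e$ vanishes identically. So $j\mapsto u(v+je)$ is a polynomial on the integers. It is bounded by hypothesis, hence constant. In case (ii), $u$ is therefore constant, and $\lambda u=0$ finishes the proof. In case (i), we conclude that $u=u(v_1)$.

After a reflection and a translation, $u(t)=0$ for $t\le0$. Every $g\in H^s(\mathbb R)$ that vanishes for $t\le0$ satisfies
$$|g(t)|\le C_t\|g\|_{\dot H^s(\mathbb R)}\qquad(t>0). \tag{18}$$
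To see this, take an integer $k>s$. Then $g(t)$ equals its own $k$-th backward difference with step $t$, namely $\frac1{2\pi}\int e^{it\xi}(1-e^{-it\xi})^k\hat g(\xi)\,d\xi$. The Cauchy–Schwarz inequality gives (18).

Let $\eta\in C_c^\infty(B_2)$ equal $1$ on $B_1$. Apply (18) to $\eta(\cdot/R)u$ on each line parallel to the first axis, and integrate over these lines. For $R\ge\max\{1,2t\}$, we obtain
$$R^{D-1}|u(t)|^2\le C_t\|\eta(\cdot/R)u\|^2_{\dot H^s(\mathbb R^D)}\le C_tR^{2\beta+D-2s}=C_tR^{2\beta-1},$$
where the second inequality is (17). Since $2\beta<D$, letting $R\to\infty$ gives $u(t)=0$. ∎

### D.4 Proof of Lemma C.3

This is an integrated form of the known $s$-harmonicity of $(1-t^2)_+^{s-1}$ (Abatangelo et al., 2018). We verify it directly.

The only singularities of $U$ are of the type $t_+^s$, which lies in $H^s_{\rm loc}$. Integrating a test function over $v_2,\dots,v_D$ reduces the claim to $|\partial|^{D+1}U=0$ on $(-1,1)$.

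If $D$ is odd, then $|\partial|^{D+1}=\pm\partial^{D+1}$, and $U$ is a polynomial of degree $D$ on $(-1,1)$.

If $D$ is even, then $|\partial|^{D+1}U=\pm\partial^D\mathsf HU'$, where $\mathsf H$ is the Hilbert transform. The function $U'$ is a polynomial of degree $D-2$ times $(1-t^2)_+^{1/2}$. We have $\mathsf H[(1-t^2)_+^{1/2}]=t$ on $(-1,1)$, and $\mathsf H[tg]-t\,\mathsf H[g]$ is always constant. So $\mathsf HU'$ is a polynomial of degree at most $D-1$ on $(-1,1)$. ∎

### D.5 Proof of Lemma C.4

Write $t=d_M(x,\cdot)$. Suppose $\phi$ is supported in $B(x,2r)$ and $|\nabla^j\phi|\le r^{-j}$ for $j\le k_0$. Lemma B.2(d) and the kernel bound for $A$ give
$$|A\phi|\le Cr^D(r+t)^{-2D-1}. \tag{19}$$
Take a dyadic partition of unity $(\chi^i)_{i\ge0}$ about $x$, at the scales $r_i=2^iw$. The first piece is supported in $B(x,2w)$, and the last covers the part of $M$ at distance of order one from $x$.

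*The limit.* By (4), $|\nabla^j(h(z,\cdot)-\frac12)|\le C(w+t)^{1-j}$. Hence (19) gives
$$w^D\big|A[\chi^i\,(h(z,\cdot)-\tfrac12)]\big|\le C2^{-iD}.$$
Since $A1$ is bounded, $|P_z|\le Cw^{-D}$. This proves the stated bound for $t\le4w$.

Moreover, $(h(z,\exp_xwv)-\frac12)/w$ converges locally smoothly to $-\sqrt{1+|v|^2}/(2\pi)$. Apply Lemma B.2(d) to each piece and sum. We find that $w^DP_z(\exp_xwv)$ converges to
$$\Pi=-(2\pi c_D)^{-1}A_0\sqrt{1+|v|^2}.$$

*The tail.* The distribution $Ah(x,\cdot)$ is the point mass at $x$. So away from $x$, we have $P_z=Ag$ with $g=h(z,\cdot)-h(x,\cdot)$. Observe that
$$|z-x'|^2-|x-x'|^2=w^2-2(z-x)^\top(x'-x).$$
The last term is $w$ times a smooth function of $x'$ that vanishes to second order at $x$. By (4),
$$|\nabla^jg|\le C(w^2/t+wt)\,t^{-j}\quad(t\ge w),\qquad|g|\le Cw\quad(t\le2w).$$
Use the kernel bound for $\chi^0g$, and (19) for the other pieces. For $t\ge4w$, since $D\ge2$,
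$$|P_z|\le Cw^{D+1}t^{-2D-1}+C\sum_{i\ge1}\Big(\frac{w^2}{r_i}+wr_i\Big)\frac{r_i^D}{(r_i+t)^{2D+1}}\le C\big(w^2t^{-D-2}+wt^{-D}\big).$$
In particular, $\Pi$ is integrable.

*Identification.* Let $a\in\mathbb R\setminus\{0,1,2,\dots\}$. Away from the origin, the Fourier transform of $(1+|v|^2)^a$ is a positive multiple of
$$\Gamma(-a)^{-1}|\xi|^{-a-D/2}K_{a+D/2}(|\xi|),$$
where $K_\nu=K_{-\nu}$ is the modified Bessel function (Wendland, 2005, Theorem 8.15). Taking $a=1/2$ shows that $\hat\Pi$ is a positive multiple of $|\xi|^sK_s(|\xi|)$. Taking $a=-D-1/2$ then shows that $\Pi$ is a positive multiple of $(1+|v|^2)^{-D-1/2}$. ∎
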